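# Gradient Descent Weakly Depends on Shallow Networks in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malach, Yehudai, Shalev-Shwartz and Shamir showed that gradient descent on a deep network learns only targets that a 3-layer network weakly approximates. Their shallow network has width exponential in the input dimension, and their theorem does not cover training with the ReLU activation. We remove both restrictions. Consider noiseless gradient descent on a Gaussian-initialized ReLU network of any polynomial depth. If the biases after the first layer start at zero, then every weakly learnable target is weakly approximated by a 2-layer network with two neurons. If these biases are random, then three layers of polynomial width suffice, and two layers of polynomial size do not. The bound extends to momentum, to SGD with small steps or large batches, and to smooth architectures on arbitrary bounded distributions. As applications, we prove exponential lower bounds on the training time for Telgarsky's function and for inner product mod 2.

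## 1 Introduction

Depth separation theorems give functions that deep networks represent compactly and shallow networks do not (Eldan and Shamir, 2016; Telgarsky, 2016). They do not say whether training finds these representations. Malach and Shalev-Shwartz (2019) conjectured that gradient methods succeed on a deep network only when a shallow network already approximates the target.

The main theorem of Malach, Yehudai, Shalev-Shwartz and Shamir (2021), henceforth MYSS, is a partial answer. Suppose the inputs are uniform on $[0,1]^d$, and no 3-layer network of width $2d\,\alpha^d$ improves on the trivial hinge loss by $1/\alpha$, where $\alpha$ is super-polynomial. Then gradient descent makes negligible progress in polynomial time. Their proof approximates each coordinate of the gradient on a grid. The grid causes the factor $\alpha^d$, and it requires gradients that are Lipschitz in the input, which excludes ReLU. They leave open the cases of growing dimension, ReLU, SGD and momentum.

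We address these cases by using the randomness of the initialization in place of the grid. Our contributions are:

1. **ReLU networks in any dimension.** The 3-layer network of width $2d\,\alpha^d$ can be replaced by a 2-layer network of width $2$ when the deeper biases start at zero. When they are random, it can be replaced by a 3-layer network of polynomial width (Section 3).
2. **Arbitrary distributions.** A similar bound holds for smooth architectures with a Gaussian first layer, on every bounded input distribution (Section 4).
3. **Explicit hard targets.** Telgarsky's function and inner product mod 2 require exponential training time at every polynomial depth (Section 5).
4. **Optimality of the depth.** With random biases, gradient descent weakly learns a target that no polynomial-size 2-layer network weakly approximates (Section 6). Whether the conjecture holds for 2-layer networks therefore depends on how the biases are initialized.

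### 1.1 Related Works

**Gradient descent with noise.** Abbe and Boix-Adserà (2022) characterize weak learning by noisy gradient descent on the uniform Boolean cube and sphere, and show that depth 2 is as good as any depth there. Abbe et al. (2022) show that low correlation with a random neuron makes a padded version of a Boolean target hard. Abbe et al. (2025) treat general distributions with the correlation loss. They assume that the gradient at initialization is small, and verify this for 2-layer networks and parities. Malach, Kamath, Abbe and Srebro (2021) show that success from an unbiased initialization, under adversarial gradient errors, implies an edge for the model's own tangent kernel. All of these arguments use gradient errors to hide a small signal. We allow exact gradients, and we need no symmetry of the input distribution.

**SGD without added noise.** SGD on specially built networks simulates general learning algorithms (Abbe and Sandon, 2020). Barzilai and Shamir (2026) prove lower bounds for multi-index targets under a condition on the gradient noise. Chen, Liang and Wang (2026) separate single-example logistic SGD from exact representation by fixed features. They also describe a result of Mausberg, that 2-layer logistic SGD with bounded effective training time needs kernel correlation. Our theorem concerns arbitrary targets and polynomial depth, and the training time may far exceed the width.

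**Deep and shallow networks.** Bietti and Bach (2021) show that infinite-width deep and shallow ReLU kernels on the sphere have the same eigenvalue decay, for fixed depth and dimension. Our comparison holds at finite width, with polynomial dependence on both. Safran and Lee (2022) and Ren, Wang and Lee (2026) show that depth helps in learning to small error. This is consistent with our results, which concern weak learning.

## 2 Definitions and Notations

### 2.1 Preliminaries

Let $\mathcal D$ be a distribution on $\mathbb R^d$ and let $f:\mathbb R^d\to\{\pm1\}$ be measurable. Write $\tilde x=(x,1)$. Throughout, $\|\tilde x\|\le R$ on the support of $\mathcal D$. For a predictor $g_\theta$, the hinge loss and the classification error are
$$L(\theta)=\mathbb E_x\max\{0,1-f(x)g_\theta(x)\},\qquad \mathrm{err}(\theta)=\Pr_x[\operatorname{sign}g_\theta(x)\ne f(x)].$$

**Definition 1 (Network and initialization).** Let $\sigma(t)=\max\{t,0\}$. A network of depth $k\ge2$ and width $m$ computes
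$$z^1=W^1x+b^1,\qquad z^{\ell}=W^{\ell}\sigma(z^{\ell-1})+b^{\ell},\qquad g_\theta(x)=z^k\in\mathbb R,$$
where $z^\ell\in\mathbb R^m$ for $\ell<k$. For $\beta\in[0,1]$, the *$\beta$-initialization* draws all parameters independently. The weights and $b^1$ have law $\mathcal N(0,2/m)$, and the other biases have law $\mathcal N(0,2\beta^2/m)$.

This is the Xavier scaling considered by MYSS, with the usual factor 2 for ReLU. All parameters are trained, including the biases when $\beta=0$.

**Definition 2 (Training).** Given a step size $\eta>0$, a momentum $\lambda\in[0,1)$ and a batch size $B$, set $u_0=0$ and
$$u_{t+1}=\lambda u_t+(1-\lambda)\hat\nabla_t,\qquad\theta_{t+1}=\theta_t-\eta u_{t+1}.$$
Here $\hat\nabla_t$ is the average of $-f(x)\mathbf 1\{f(x)g_{\theta_t}(x)<1\}\nabla_\theta g_{\theta_t}(x)$ over $B$ fresh samples, computed with $\sigma'(0)=0$. We denote its mean by $\nabla L(\theta_t)$. *Exact gradient descent* is the case $B=\infty$, in which $\hat\nabla_t=\nabla L(\theta_t)$.

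**Definition 3 (Regular distribution).** For $\Lambda\ge1$, we call $\mathcal D$ *$\Lambda$-regular* if it has a density $p$ such that
$$\int_{\mathbb R^d}\operatorname{osc}_tp\le\Lambda t\quad\text{for all }0<t\le1/\Lambda,\qquad\text{where }\operatorname{osc}_tp(x)=\sup_{\|x'-x\|\le t}|p(x')-p(x)|.$$

The uniform distribution on $[0,1]^d$ is $8d$-regular, since the integral is at most $(1+2t)^d-(1-2t)^d$. Mixtures preserve regularity. Hence any distribution becomes $(8d/a)$-regular after adding uniform noise from $[0,a]^d$, for $a\le1$.

### 2.2 Weak Learning and Weak Approximation

Consider a sequence of problems indexed by $n$. Following MYSS, a class *weakly approximates* $f$ if it contains a predictor with hinge loss at most $1-1/\mathrm{poly}(n)$. Training *weakly learns* $f$ if some iterate has such a loss with probability at least $1/\mathrm{poly}(n)$. Both conditions are required for all large $n$. A network has *polynomial size* if its width and weights are polynomially bounded.

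**Definition 4.** With $H$ ranging over the halfspaces $\{x:\langle w,x\rangle>b\}$, let
$$\gamma_2=\sup_H\big|\mathbb E_xf(x)\mathbf 1\{x\in H\}\big|,\qquad\gamma_3=\sup_{H,t}\big|\mathbb E_xf(x)\mathbf 1\{x\in H,\ \|x\|\le t\}\big|.$$

Clearly $\gamma_2\le\gamma_3$. The subscript is the depth of a small network that approximates the indicator.

## 3 Gradient Descent on ReLU Networks Weakly Depends on Small Shallow Networks

Our main result bounds the progress of training in terms of these two correlations.

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds. Let $\mathcal D$ be $\Lambda$-regular and let $f$ be any target. Train a ReLU network of depth $k$ and width $m\ge\max\{d,C(k+R)^3\}$ for $T$ steps from the $\beta$-initialization. Put $\gamma=\gamma_2$ if $\beta=0$ and $\gamma=\gamma_3$ otherwise, and let*
$$\delta=(m\Lambda)^C\,(1+\eta T)\,\Big(\gamma+e^{-m^{1/3}}+\frac\eta B\Big)^{c}.$$
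*With probability at least $1-\delta$, every $t\le T$ satisfies*
$$|L(\theta_t)-1|\le\delta\qquad\text{and}\qquad|\mathrm{err}(\theta_t)-\tfrac12|\le\delta.$$

The proof is in Appendices A–C and has two parts.

First, the gradient at initialization is small. Its expected squared norm is a nonnegative combination of squared moments of the signed measure $f\,d\mathcal D$. Halfspaces control the moment of degree $j$ at a cost polynomial in $j$ and $d$, and the high degrees carry little weight.

Second, the gradient stays small. A Lipschitz bound is not enough here, because it allows the gradient to grow exponentially in time. We show that the gradient is at most $\mathrm{poly}\cdot r^{10/9}$ throughout a ball of radius $r$. Since $10/9>1$, leaving a small ball takes a long time. The main obstacle is the contribution of ReLU gates that switch inside the ball. A reflection of the input shows that these contributions are nearly orthogonal for independent initializations, so no target correlates with many of them.

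**Corollary 2.** *In the setting of Theorem 1, let $m\ge n$ and let $m,\Lambda,\eta,T$ be at most polynomial in $n$. Suppose that exact gradient descent weakly learns $f$.*

1. *If $\beta=0$, then $f$ is weakly approximated by a 2-layer ReLU network with two hidden neurons and polynomial weights.*
2. *For every $\beta\in[0,1]$, $f$ is weakly approximated by a 3-layer ReLU network of polynomial size.*

**Remark.** The theorem has the following limits.

1. For SGD, the bound is informative when $\eta/B$ is below an inverse polynomial in $m$, $\Lambda$ and the training time $\eta T$. It says nothing about single-example SGD with large steps.
2. The exponent $c$ is small, and we have not optimized it. Our width condition is cubic in the depth, whereas the Xavier analysis of MYSS asks for a quadratic one.
3. MYSS state their theorem for any model with a locally Lipschitz ("$L$-standard") initialization. In that generality, no bound through $\gamma_2$ or $\gamma_3$ can be polynomial in $d$, as Section 5 shows.

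## 4 Smooth Models on Arbitrary Distributions

Theorem 1 uses regularity of $\mathcal D$ only to handle switching gates. For smooth models we can drop it and allow any architecture after the first layer.

Let $g_\theta(x)=F(U\tilde x,\varphi)$, where $F$ is $C^3$ and $\theta=(U,\varphi)$. At initialization, $U$ has i.i.d. centered Gaussian entries and $\varphi$ is independent of $U$. Regard $\tilde x$ as a free vector. For $K\ge2$, let $Y(\tilde x)$ be the supremum of the Euclidean norms of the derivatives of $g$ in $(\theta,\tilde x)$, of orders $0$ to $3$, within distance $1/K$ of $(\theta_0,\tilde x)$.

**Theorem 3.** *Suppose that $\mathbb E\,Y(\tilde x)^4\le K^4$ whenever $1\le\|\tilde x\|\le R$. Let $\mathcal D$ be any distribution with $\|\tilde x\|\le R$, and put $\kappa_0=\Pr_{\theta_0,x}[|g_{\theta_0}(x)|>1/2]$. With probability at least $1-\delta$, we have $|L(\theta_t)-1|\le\delta$ for all $t\le T$, where*
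$$\delta=(dRK)^C(1+\eta T)(\gamma_3+\kappa_0+\eta/B)^c .$$

The proof is in Appendix D. If all inputs have the same norm, then $\gamma_3=\gamma_2$. This includes every distribution on $\{\pm1\}^d$.

## 5 Examples of Unlearnable Targets

In both examples, $\mathcal D$ is uniform on $[0,1]^d$.

**Telgarsky's function.** Let $f(x)=(-1)^{\lfloor2^nx_1\rfloor}$. A convex set meets each line parallel to the first axis in an interval, and the integral of $f$ over an interval is at most $2^{-n}$ in absolute value. Thus $\gamma_3\le2^{-n}$ in every dimension.

**Inner product mod 2.** For $x,x'\in[0,1]^n$, let $f(x,x')=(-1)^{\#\{i\,:\,x_i>1/2,\ x_i'>1/2\}}$. This is a continuous version of the function that MYSS use to separate depths 2 and 3. They prove statistical-query hardness for a family of such functions. We treat the single function.

The Hadamard matrix of order $2^n$ has norm $2^{n/2}$, so $f$ has correlation at most $2^{-n/2}$ with every product set. Consider a set $\{a(x)+a'(x')>0\}$. Sort each factor into $q$ groups of equal probability according to $a$ or $a'$. Membership in the set is constant on all but at most $2q$ of the $q^2$ products, because each diagonal contains at most one exception. Halfspaces and complements of centered balls both have this form. Taking the common refinement of the two partitions, with $q=\lceil2^{n/10}\rceil$, gives
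$$\gamma_3\le q^42^{-n/2}+4/q=O(2^{-n/10}).$$

**Corollary 4.** *Let $m$ satisfy the width condition of Theorem 1, with $n^3\le m\le\mathrm{poly}(n)$. For either target and all large $n$, with probability $1-2^{-\Omega(n)}$, exact gradient descent has error $\frac12\pm2^{-\Omega(n)}$ at every step up to time $\eta T=2^{cn}$.*

The second example also justifies item 3 of the remark. Let $h=f\cdot\min\{1,8n\min_i|x_i-\frac12|\}$, with the inner minimum over all $2n$ coordinates. Then $h$ is $8n$-Lipschitz and $\mathbb E|h|\ge(1-\frac1{4n})^{2n}\ge\frac12$. The model $g_\theta=\theta h$ is $8n$-standard at $\theta=0$ in the sense of MYSS. One step of size 1 gives loss at most $3/4$, although $\gamma_3$ is exponentially small.

## 6 Depth-2 Networks Do Not Suffice for Random Biases

The third layer in Corollary 2 is necessary.

**Theorem 5.** *For every large $n$ there are a target $f$ and a $\mathrm{poly}(n)$-regular distribution in dimension $d=n^{15}$, with $R=\sqrt{3n+1}$, such that:*

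1. *$\gamma_2\le e^{-\Omega(n^{1/13})}$, and polynomial-size 2-layer ReLU networks do not weakly approximate $f$.*
2. *One step of exact gradient descent, with a suitable step size $\eta\le1$, weakly learns $f$ on the network with $k=n+2$, $m=n^{15}$ and $\beta=1$.*

The proof is in Appendix E. As in Eldan and Shamir (2016), the target is radial. Random layers pull the directions of all inputs together, while the biases keep pushing apart inputs of different norms. A deep random neuron therefore detects changes in $\|x\|$ that are too fine for a halfspace.

## 7 Discussion and Future Work

For Gaussian-initialized ReLU networks, weak learning by gradient descent requires weak approximation by a small shallow network, in any dimension. The required depth is two if the deeper biases start at zero, and three if they are random.

Several cases remain open. We use the fact that the hinge loss is linear near zero. With the logistic or square loss, the parameters move even when the labels carry no signal, and a different argument is needed. We also do not cover large-step SGD, or exact gradient descent on ReLU networks with discrete inputs.

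## References

- E. Abbe, E. Boix-Adserà (2022). On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113.
- E. Abbe, E. Cornacchia, J. Hązła, D. Kougang-Yombi (2025). Learning high-degree parities: the crucial role of the initialization. ICLR.
- E. Abbe, E. Cornacchia, J. Hązła, C. Marquis (2022). An initial alignment between neural network and target is needed for gradient descent to learn. arXiv:2202.12846.
- E. Abbe, C. Sandon (2020). On the universality of deep learning. NeurIPS.
- Z. Allen-Zhu, Y. Li, Z. Song (2019). A convergence theory for deep learning via over-parameterization. ICML.
- D. Barzilai, O. Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- A. Bietti, F. Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. ICLR.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC.
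- Z. Chen, Y. Liang, X. Wang (2026). Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features. arXiv:2612.26136.
- Y. Cho, L. Saul (2009). Kernel methods for deep learning. NeurIPS.
- A. Daniely (2017). Depth separation for neural networks. COLT.
- A. Daniely, R. Frostig, Y. Singer (2016). Toward deeper understanding of neural networks. NeurIPS.
- R. Eldan, O. Shamir (2016). The power of depth for feedforward neural networks. COLT.
- B. Hanin, M. Nica (2020). Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys.
- S. Hayou, A. Doucet, J. Rousseau (2019). On the impact of the activation function on deep neural networks training. ICML.
- A. Klivans, R. O'Donnell, R. Servedio (2008). Learning geometric concepts via Gaussian surface area. FOCS.
- E. Malach, P. Kamath, E. Abbe, N. Srebro (2021). Quantifying the benefit of using differentiable learning over tangent kernels. arXiv:2103.01210.
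- E. Malach, S. Shalev-Shwartz (2019). Is deeper better only when shallow is good? NeurIPS.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir (2021). The connection between approximation, depth separation and learnability in neural networks. arXiv:2102.00434.
- Mausberg. Bounded-time logistic SGD requires Gaussian ReLU kernel correlation. As cited by Chen, Liang and Wang (2026).
- Y. Ren, Z. Wang, J. D. Lee (2026). Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.
- I. Safran, J. D. Lee (2022). Optimization-based separations for neural networks. COLT.
- M. Telgarsky (2016). Benefits of depth in neural networks. COLT.

## Appendix A. The Network Near Its Initialization

The absolute constants $C,c>0$ may change from line to line. We write $X\lesssim Y$ for $X\le(m\Lambda)^CY$, and $\kappa$ for a quantity of the form $e^{-cm^{1/3}}$.

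Write $z^1=U\tilde x$ with $U=[W^1,b^1]$. This defines the network for every $\tilde x\in\mathbb R^{d+1}$. Put $\rho=\|\tilde x\|$ and $v=\tilde x/\rho$.

We index the preactivations $z_j$, including the output, by a single index. A *pattern* $S$ assigns a gate $S_j\in\{0,1\}$ to each hidden neuron. Replacing $\sigma(z_j)$ by $S_jz_j$ gives functions $z_j^S$ and $g^S$ that are polynomial in $\theta$ and affine in $\tilde x$. The *true* pattern is $S_j=\mathbf 1\{z_j>0\}$, and $\nabla g_\theta=\nabla_\theta g^S$ at this pattern. Derivatives of $z_j$ are likewise taken with the true pattern frozen. We write $S_0$ for the true pattern at $\theta_0$.

**Lemma 6.** *There are $M=m^C$, a random variable $Z=Z(\theta_0)\ge1$, and events $G(\tilde x)$ such that the following hold whenever $1\le\|\tilde x\|\le R$.*

1. *On $G(\tilde x)$, we have $|g_{\theta_0}(\tilde x)|\le1/2$. Moreover, on the ball of radius $1/M$ around $(\theta_0,\tilde x)$, each $z_j$ is $M$-Lipschitz, and the derivatives of $z_j^S$ of orders $0$ to $3$ have norm at most $M$. Here $S$ is any pattern within one gate of a true pattern occurring in the ball.*
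2. *For all $S$ and all $\|\theta-\theta_0\|\le1$, these derivatives at $(\theta,\tilde x)$ have norm at most $MZ$. Also, $\mathbb E[Z^4\mathbf 1_{G(\tilde x)^c}]\le\kappa$.*
3. *At $\theta_0$, for $i\ne j$ and $t,t'>0$,*
$$\Pr[|z_j|\le t]\lesssim t+\kappa,\qquad\Pr[|z_j|\le t,\ |z_i|\le t']\lesssim tt'+\kappa.$$
*If $\tilde x=(x,1)$ and $e\in\mathbb R^d$ is a fixed unit vector, then the derivative $\partial_e$ in $x$ satisfies*
$$\Pr[|z_j|\le t,\ |\partial_ez_j|\le t']\lesssim tt'+\kappa.$$

The sign symmetry and the counting of switched gates used below are standard; see Allen-Zhu, Li and Song (2019) and Hanin and Nica (2020).

*Proof.* Let $h^0=\tilde x$ and $h^\ell=(\sigma(z^\ell),\beta)$. At initialization $z^\ell=\tilde W^\ell h^{\ell-1}$, where $\tilde W^\ell$ has i.i.d. $\mathcal N(0,2/m)$ entries. Let $S_0^\ell$ be the diagonal matrix of gates in layer $\ell$.

Condition on the earlier layers, suppose $h^{\ell-1}\neq0$, and fix a vector $u$. Negating a row of $\tilde W^\ell$ flips its gate and preserves its squared product with $u$. So $\|S_0^\ell\tilde W^\ell u\|^2$ has the law of $\|u\|^2\frac2m\sum_{i\le m}\epsilon_i\xi_i^2$, with independent fair bits $\epsilon_i$ and standard Gaussians $\xi_i$. By Bernstein's inequality,
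$$\|S_0^\ell\tilde W^\ell u\|^2=\big(1\pm\tfrac1{10k}\big)\|u\|^2\quad\text{except with probability }2e^{-cm/k^2}\le\kappa.\tag{1}$$
In particular, $\frac12\le\|h^\ell\|^2\le2(R^2+k)\le2m^{2/3}$ for all $\ell$, except with probability $\kappa$.

*Part 3.* Given the earlier layers, the preactivations of a layer are independent Gaussians. While the norm bounds hold, each lies in $[-t,t]$ with conditional probability at most $t\sqrt m$. This gives the first two estimates.

For the third, consider the Gram matrix of $h^\ell$ and $\partial_eh^\ell$. At $\ell=0$ its determinant is $\rho^2-\langle x,e\rangle^2\ge1$. At each layer, apply (1) to an orthonormal basis of the span of these two vectors and to the sum of the basis vectors. It follows that each Gram matrix dominates $1-1/k$ times the preceding one. All determinants are thus at least $1/16$, except with probability $\kappa$. The conditional density of $(z_j,\partial_ez_j)$ is then $O(m)$.

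*The event $G$.* Let $P^S_{ji}$ be the sum, over paths from neuron $i$ to neuron $j$, of the product of the initial weights and the intermediate gates. Put $q=\lceil m^{1/3}\rceil$. Define $G(\tilde x)$ by the following conditions at $\theta_0$:

- all parameters have absolute value at most 1, and $|g|\le1/2$;
- $|P^{S_0}_{ji}|\le m^{-1/3}$ for all $i,j$;
- at most $q$ hidden neurons have $|z_j|\le m^{-3}$.

By (1), outside probability $\kappa$, the output is conditionally Gaussian with variance at most $4m^{-1/3}$, and each $P^{S_0}_{ji}$ is conditionally Gaussian with variance at most $4/m$. The last condition fails with probability at most $(km\cdot m^{-5/2})^q+\kappa$. Hence $\Pr[G(\tilde x)^c]\le\kappa$.

*Part 1.* Let $S$ differ from $S_0$ in at most $q+1$ gates. Write $S=S_0+(S-S_0)$ and group the terms of $P_{ji}^S$ by the set of gates at which $S-S_0$ is used. On $G(\tilde x)$ this gives
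$$|P^S_{ji}|\le m^{-1/3}(1+m^{-1/3})^{q+1}\le1.$$
Let $W$ be the strictly lower triangular matrix of all weights between neurons. Then
$$z^S=Qa,\qquad Q=(I-WS)^{-1},\qquad a=(U\tilde x,b^2,\dots,b^k).$$
At $\theta_0$ we have $Q=I+P^SS$, so $\|Q\|\le m^2$. By the Neumann series, $\|Q\|\le2m^2$ within distance $1/(2m^2)$. A partial derivative of $z^S$ of order at most 3 is a sum of boundedly many products, each with at most four factors $Q$. All these derivatives are therefore bounded by $m^C$.

Now move from $(\theta_0,\tilde x)$ along a segment. Until some $z_j$ has moved by $m^{-3}$, at most $q$ gates differ from $S_0$. During this time each $z_j$ is a continuous selection among finitely many $m^C$-Lipschitz functions, and so is $m^C$-Lipschitz. Hence no $z_j$ moves by $m^{-3}$ before distance $m^{-C-3}$. Part 1 follows by taking $M$ large enough.

*Part 2.* Let $w=\max_\ell\|\tilde W^\ell\|$. Within distance 1 of $\theta_0$ we have $\|Q\|\le\sum_{i<k}(1+w)^i\le(2+w)^k$. So $Z=(2+w)^{5k}$ gives the derivative bound. Since $d\le m$, the Gaussian operator norm bound gives $\Pr[w>C+t]\le ke^{-mt^2/4}$, and hence $\mathbb EZ^8\le e^{Ck}$. By Cauchy–Schwarz, $\mathbb E[Z^4\mathbf 1_{G^c}]\le e^{Ck-cm^{1/3}}$. This is at most $\kappa$ when the constant in the width condition is large. ∎

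## Appendix B. From Halfspaces to Random Features

Here $\mathcal D$ need not be regular, and $\lesssim$ hides a fixed power of $2dRK$, where $K$ is the constant of Lemma 8 ($K=1$ in Lemma 7).

**Lemma 7.** *Let $\nu$ be a signed measure on $\{x:\|\tilde x\|\le R\}$ of total variation at most 1. Suppose $|\nu(H)|\le\gamma\le1$ for every halfspace $H$. Then for $a\in\{-1,0,1\}$ and $j\ge0$,*
$$\Big\|\int\rho^av^{\otimes j}\,d\nu\Big\|\lesssim(j+2)^3\gamma^{1/3}.$$

*Proof.* Writing $e^{it}$ as a constant plus an integral of threshold functions gives $|\int e^{i\langle w,\tilde x\rangle}d\nu|\le(1+2R\|w\|)\gamma$. Define
$$\pi_j(t)=\frac{t^je^{-t^2/2}}{\sqrt{j!}},\qquad N_j(\lambda)=\Big\|\int\pi_j(\lambda\rho)v^{\otimes j}d\nu\Big\|.$$
For $w\sim\mathcal N(0,\lambda^2I_{d+1})$,
$$\mathbb E_w\Big|\int e^{i\langle w,\tilde x\rangle}d\nu\Big|^2=\iint e^{-\lambda^2\|\tilde x-\tilde x'\|^2/2}\,d\nu\,d\nu=\sum_jN_j(\lambda)^2 .$$
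Thus $N_j(\lambda)\lesssim(1+\lambda)\gamma$.

Let $j\ge2$. Since $\sum_i\pi_i^2=1$, comparison with $\pi_{j-2}$ and $\pi_{j+2}$ gives $\pi_j(t)\le\min\{t^2,(j+2)t^{-2}\}$. As $1\le\rho\le R$,
$$N_j(\lambda)\lesssim(j+2)\min\{\lambda^2,(1+\lambda)\gamma,\lambda^{-2}\}.$$
Splitting the integral at $\gamma^{1/2}$, $1$ and $\gamma^{-1/3}$ yields $\int_0^\infty N_j(\lambda)\lambda^{-1-a}d\lambda\lesssim(j+2)\gamma^{1/3}$. On the other hand,
$$\int_0^\infty\pi_j(\lambda\rho)\lambda^{-1-a}d\lambda=\rho^aI,\qquad I\ge\int_0^\infty\pi_j(t)^2t^{-1-a}dt=\frac{\Gamma(j-a/2)}{2\,j!}\ge\frac c{j^2},$$
where $I$ does not depend on $\rho$. The triangle inequality proves the claim for $j\ge2$. For $j\in\{0,1\}$, take a partial trace of the tensor of order $j+2$, which costs a factor $\sqrt{d+1}$. ∎

The next lemma combines the Hermite expansion of a random feature (Daniely, Frostig and Singer, 2016) with the fact that noise stability implies concentration on low degrees (Klivans, O'Donnell and Servedio, 2008).

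**Lemma 8.** *Let $U$ have i.i.d. centered Gaussian entries and let $\varphi$ be independent of $U$. Let $\Phi(\tilde x)$ be a random vector defined for $1\le\|\tilde x\|\le R$. Suppose that, for some $K\ge1$ and $\kappa\in[0,1]$:*

- *(a) for each fixed $\rho$, $\Phi(\rho v)$ is a direct sum of blocks of the form $F(Uv,\varphi)\otimes v^{\otimes i}$;*
- *(b) $\mathbb E\|\Phi(\tilde x)\|^2\le K$ and $\mathbb E\|\Phi(\tilde x)-\Phi(\tilde x')\|^2\le K(\|\tilde x-\tilde x'\|+\kappa)$.*

*Then $\mathbb E\|\mathbb E_xf(x)\Phi(\tilde x)\|\lesssim(\gamma_3+\kappa)^c$. If $\Phi(\rho v)=\rho^a\Phi(v)$ for some $a\in\{-1,0,1\}$, the same bound holds with $\gamma_2$.*

*Proof.* Fix $\rho_*\in[1,R]$. For unit vectors $v,v'$, the Gaussian vectors $Uv$ and $Uv'$ have correlation $\langle v,v'\rangle$. Expanding each $F$ in Hermite polynomials gives
$$\mathbb E\langle\Phi(\rho_*v),\Phi(\rho_*v')\rangle=\sum_{j\ge0}c_j\langle v,v'\rangle^j,\qquad c_j\ge0,\quad\sum_jc_j\le K.$$
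Choose $\langle v,v'\rangle=1-1/J$. By (b),
$$(1-e^{-1})\sum_{j>J}c_j\le\tfrac12\mathbb E\|\Phi(\rho_*v)-\Phi(\rho_*v')\|^2\lesssim J^{-1/2}+\kappa.$$
For $\nu$ as in Lemma 7 and $J=\lceil(\gamma+\kappa)^{-1/12}\rceil$, we obtain
$$\mathbb E\Big\|\int\rho^a\Phi(\rho_*v)\,d\nu\Big\|^2=\sum_jc_j\Big\|\int\rho^av^{\otimes j}d\nu\Big\|^2\lesssim J^6\gamma^{2/3}+J^{-1/2}+\kappa\lesssim(\gamma+\kappa)^{1/24}.\tag{2}$$
In the homogeneous case, take $\rho_*=1$ and $d\nu=f\,d\mathcal D$.

In general, split $[1,R]$ into intervals of length at most $t$, and round $\rho$ to a point $\rho_*$ of its interval. By (b), this costs $\lesssim\sqrt{t+\kappa}$. The restriction of $f\,d\mathcal D$ to each resulting shell gives every halfspace a mass of absolute value at most $2\gamma_3$. Applying (2) to each shell with $a=0$ gives the total bound $\lesssim\sqrt{t+\kappa}+t^{-1}(\gamma_3+\kappa)^{1/48}$. Take $t=(\gamma_3+\kappa)^{1/96}$. ∎

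## Appendix C. Proof of Theorem 1

Let $\varepsilon=\gamma+e^{-m^{1/3}}$. Fix $0<r\le(m\Lambda)^{-C}$ with $C$ large, and put $s=r^{8/9}$. In particular $Mr\le s$. Let $\mathcal B$ be the open ball of radius $r$ around $\theta_0$. We write $G(x)$ for $G((x,1))$.

### C.1 Separating the switching gates

Define a soft gate and its remainder by
$$\chi(t)=\int_{-\infty}^t\max\{0,1-|u|\}\,du,\qquad\psi(t)=\mathbf 1\{t>0\}-\chi(t).$$
The function $\psi$ is supported on $[-1,1]$, has bounded variation, and is odd away from 0.

For a hidden neuron $j$, let $A_j(\theta,\tilde x)$ be $\nabla_\theta g^S$ with $S_j=1$ minus $\nabla_\theta g^S$ with $S_j=0$, where all other gates take their true values. Set
$$\Omega(\theta,\tilde x)=\sum_jA_j\,\psi\Big(\frac{z_j}{s\rho}\Big),\qquad\Psi(\tilde x)=\Big[\nabla_\theta^2g^{S_0}+\sum_j\frac1{s\rho}\chi'\Big(\frac{z_j}{s\rho}\Big)A_j(\nabla_\theta z_j)^\top\Big]_{\theta=\theta_0}.$$

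**Lemma 9.** *For each $x$ in the support of $\mathcal D$,*
$$\mathbb E\sup_{\theta\in\mathcal B}\big\|\nabla g_\theta-\Omega(\theta)-\nabla g_{\theta_0}+\Omega(\theta_0)-\Psi\cdot(\theta-\theta_0)\big\|\lesssim s^{5/4}+\kappa.$$

*Proof.* Off $G(x)$ the expression is $\lesssim Z^2$, which contributes $\lesssim\kappa$. On $G(x)$, call a hidden neuron *close* if $|z_j(\theta_0)|\le2Rs$. Throughout $\mathcal B$, a neuron that is not close keeps its gate and contributes nothing to either sum above.

If no neuron is close, Taylor's theorem bounds the expression by $\lesssim r^2$.

If $j$ is the only close neuron, let $S$ be $S_0$ with gate $j$ set to 0. Throughout $\mathcal B$,
$$\nabla g_\theta-\Omega(\theta)=\nabla_\theta g^S+A_j\,\chi(z_j/(s\rho)).$$
The derivative of the right side has Lipschitz constant $\lesssim s^{-2}$, and at $\theta_0$ it differs from $\Psi$ by $\lesssim1$. So the expression is $\lesssim r^2/s^2+r$. This case has probability $\lesssim s+\kappa$.

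Two or more neurons are close with probability $\lesssim s^2+\kappa$, and then the expression is $\lesssim1$.

The total is $\lesssim r^2/s+s^2+\kappa$, and $r^2/s=s^{5/4}$. ∎

**Lemma 10.** *If $\Phi$ is any of $g_{\theta_0}$, $\operatorname{sign}g_{\theta_0}$, $\nabla g_{\theta_0}$ and $s^2\Psi$, then $\mathbb E\|\mathbb E_xf\Phi\|\lesssim\varepsilon^c$.*

*Proof.* We check the hypotheses of Lemma 8. The network depends on $U$ and $\tilde x$ only through $U\tilde x$, and each derivative in $U$ contributes one tensor factor $\tilde x$. This gives (a).

Lemma 6 gives $\mathbb E\|\Phi\|^2\lesssim1$. This also proves the second part of (b) when $t=\|\tilde x-\tilde x'\|\ge1/M$. So let $t<1/M$. If $G(\tilde x)$ holds and all $|z_j(\theta_0,\tilde x)|>Mt$, the two inputs have the same pattern and the same output sign. Then $\|\Phi(\tilde x)-\Phi(\tilde x')\|\lesssim t$. The rest of $G(\tilde x)$ has probability $\lesssim t+\kappa$, and there the difference is $\lesssim1$. Off $G(\tilde x)$ it is $\lesssim Z^2$. Thus (b) holds with $K\lesssim1$.

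Finally, let $\beta=0$. Scaling $\tilde x$ and $b^2,\dots,b^k$ by the same positive number scales every $z_j^S$ by that number. At $\theta_0$ these biases vanish. So the pattern and the ratios $z_j/\rho$ do not depend on $\rho$, and a parameter derivative involving $i$ of these biases is homogeneous of degree $1-i$ in $\tilde x$. Taking into account the factor $1/\rho$ in $\Psi$, every coordinate of $\Phi$ is homogeneous of degree $1$, $0$ or $-1$. Apply the homogeneous case of Lemma 8 to each of these three groups of blocks. ∎

### C.2 Cancellation among the switching gates

The direct bound on $\Omega$ is of order $s$, which is too large. We improve it by near-orthogonality, as in statistical-query lower bounds (Blum et al., 1994). Here the nearly orthogonal functions come from the network rather than from a class of targets.

**Lemma 11.** $\ \mathbb E\sup_{\theta\in\mathcal B}\|\mathbb E_xf(x)\Omega(\theta,\tilde x)\|\lesssim s^{5/4}+\kappa+\gamma_2/s$.

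*Proof.* At polynomial cost, fix a neuron $j$ and one coordinate $A$ of $A_j$. It suffices to bound $\mathbb E|\mathbb E_xf\omega|$, where
$$\omega(x)=A(\theta,\tilde x)\,\psi\big(z_j(\theta,\tilde x)/(s\rho)\big)$$
and $\theta\in\mathcal B$ is an arbitrary measurable function of $\theta_0$. Indeed, near-maximizers can be chosen measurably from a countable dense subset of the graph of the function being maximized. On $G(x)$ we have $|\omega(x)|\lesssim1$, and $\omega(x)\ne0$ implies $|z_j(\theta_0,\tilde x)|\le2Rs$.

**The case $d\ge2$.** Let $(\theta_0',\theta',\omega')$ be an independent copy, and let $\xi$ be the sign of $\mathbb E_xf\omega$. By Cauchy–Schwarz in $x$,
$$\mathbb E|\mathbb E_xf\omega|=\mathbb E_x\big[f(x)\,\mathbb E_{\theta_0}[\xi\omega(x)]\big]\le\Big(\mathbb E_{\theta_0,\theta_0'}\Big|\int pF\Big|\Big)^{1/2},\qquad F=\omega\omega'.\tag{3}$$

Fix both initializations. Partition $\mathbb R^d$ into cells according to the gates other than $j$ in the two networks $\theta$ and $\theta'$. On each cell, $z=z_j(\theta,\cdot)$, $z'=z_j(\theta',\cdot)$, $A$ and $A'$ agree with affine functions of $x$. Choose a unit vector $e\perp\nabla_xz'$ as a measurable function of $\nabla_xz'$ alone. If $\partial_ez\ne0$, define
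$$\tau(x)=x-\frac{2z(x)}{\partial_ez}\,e.$$
For a given cell, this formula is an affine involution that preserves volume. It negates $z$ and preserves $z'$.

Put $t=12R\sqrt s$. Let $E$ be the set of $x$ with $\rho\le R$ such that:

- (i) for both initializations, $G(x)$ holds and $|z_j|\le2Rs$;
- (ii) for both initializations, all other hidden neurons have $|z_i|>2Mt$;
- (iii) $|\partial_ez_j(\theta_0,\tilde x)|>\sqrt s$.

For fixed $x$, the direction $e$ depends only on $\theta_0'$. By independence and Lemma 6(3),
$$\Pr[\text{(i)}]\lesssim s^2+\kappa,\qquad\Pr[\text{(i) holds and (ii) or (iii) fails}]\lesssim s^{5/2}+\kappa.$$
Together with Lemma 6(2), the second bound gives
$$\mathbb E\int_{E^c}p|F|\lesssim s^{5/2}+\kappa.\tag{4}$$

Now let $x\in E$. By (ii), the gates other than $j$ are the same at $\theta$ as at $\theta_0$. Lemma 6(1) gives $|\partial_ez|\ge\sqrt s/2$ and $|z(x)|\le3Rs$, so $\|\tau(x)-x\|\le t$. By (ii) again, $\tau(x)$ lies in the same cell as $x$. Thus $\tau$ is a volume-preserving involution of $E^*=E\cup\tau(E)$.

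Between $x$ and $\tau(x)$, the quantities $A$, $A'$ and $\rho$ change by $\lesssim t$. For each fixed $a$, the map $\rho\mapsto\psi(a/\rho)$ is 1-Lipschitz on $[1,\infty)$. Since $\psi$ is odd, we get $|F+F\circ\tau|\lesssim t$ on $E$, outside the null set where $z=0$. Therefore
$$\Big|\int_{E^*}pF\Big|\le\int_E\big|pF+(pF)\circ\tau\big|\lesssim\int_E(t\,p+\operatorname{osc}_tp).$$
Each $x$ lies in $E$ with probability $\lesssim s^2+\kappa$. By regularity, the right side has expectation $\lesssim s^{5/2}+\kappa$. Combining this with (4) and (3) proves the claim.

**The case $d=1$.** Split $\{\rho\le R\}$ into $\lesssim1/s$ intervals of length at most $s$. Call $x$ *stable* if $G(x)$ holds and $|z_i(\theta_0,\tilde x)|>2Ms$ for all hidden $i\ne j$.

On an interval containing a stable point, the gates other than $j$ are constant, so $A$ and $z_j$ are affine. The ratio $z_j/\rho$ has at most one turning point. Hence $\omega$ has supremum and total variation $\lesssim1$ there. Every interval has $f\,d\mathcal D$-mass at most $2\gamma_2$ in absolute value, so integration by parts bounds the contribution of this interval by $\lesssim\gamma_2$.

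The remaining intervals contribute at most $\mathbb E_x|\omega(x)|\mathbf 1\{x\text{ is not stable}\}$ in total. By Lemma 6, this has expectation $\lesssim s^2+\kappa$. ∎

### C.3 The iterates stay in the ball

**Proposition 12.** *There are $C>0$ and $0<c_0\le1/4$ such that, whenever $\varepsilon^{c_0}\le r\le(m\Lambda)^{-C}$,*
$$\mathbb E\sup_{\mathcal B}\|\nabla L\|\lesssim r^{10/9},\qquad\mathbb E\sup_{\mathcal B}\big(|L-1|+|\mathrm{err}-\tfrac12|\big)\lesssim r,\qquad\mathbb E\sup_{\mathcal B}\mathbb E_x\|\nabla g_\theta\|^2\lesssim1.$$

*Proof.* On $G(x)$ we have $|g_\theta(x)|\le\frac12+Mr<1$ throughout $\mathcal B$, so the hinge loss is linear there. Thus $\nabla L(\theta)=-\mathbb E_xf\nabla g_\theta$, up to an error whose supremum has expectation $\lesssim\kappa$. Lemmas 9–11 give
$$\mathbb E\sup_{\mathcal B}\|\nabla L\|\lesssim s^{5/4}+\kappa+\gamma_2/s+(1+r/s^2)\varepsilon^c.$$
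For $c_0$ small enough, every term is $\lesssim s^{5/4}=r^{10/9}$.

Similarly, $L-1$ is approximated by $-\mathbb E_xfg_{\theta_0}$, and $\mathrm{err}-\frac12$ by $-\frac12\mathbb E_xf\operatorname{sign}g_{\theta_0}$. In both cases the supremum of the error has expectation $\lesssim r+\kappa$. For the second, note that on $G(x)$ the sign can change only if $|g_{\theta_0}(x)|\le Mr$. Lemma 10 now gives the second bound. The third follows from Lemma 6. ∎

*Proof of Theorem 1.* As in MYSS, we show that the iterates stay near $\theta_0$. Take $r=(\varepsilon+\eta/B)^{c_0}$. We may assume $r\le(m\Lambda)^{-C}$, since otherwise the constants in the theorem can be chosen so that $\delta\ge1$.

Unrolling the momentum gives
$$\theta_t-\theta_0=-\eta(1-\lambda)\sum_{i<t}\lambda^i\sum_{l<t-i}\hat\nabla_l,\qquad\text{so}\qquad\|\theta_t-\theta_0\|\le\eta\max_{u\le t}\Big\|\sum_{l<u}\hat\nabla_l\Big\|.$$
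Let $t_*$ be the first time an iterate leaves $\mathcal B$. Define the martingale $X_u=\sum_{l<\min\{u,t_*\}}(\hat\nabla_l-\nabla L(\theta_l))$. Doob's inequality and Proposition 12 give $\mathbb E\max_{u\le T}\|X_u\|\lesssim\sqrt{T/B}$.

If $t_*\le T$, then $r\le\eta T\sup_{\mathcal B}\|\nabla L\|+\eta\max_{u\le T}\|X_u\|$. Since $\sqrt{\eta/B}\le r^2$, Markov's inequality gives
$$\Pr[t_*\le T]\lesssim\eta T\,r^{1/9}+\frac{\sqrt{\eta T}\sqrt{\eta/B}}r\lesssim(1+\eta T)\,r^{1/9}.$$
Also, $\sup_{\mathcal B}(|L-1|+|\mathrm{err}-\frac12|)\le\sqrt r$ except with probability $\lesssim\sqrt r$. The theorem follows with $c=c_0/9$. ∎

### C.4 Proof of Corollary 2

By Theorem 1, weak learning forces $\gamma\ge1/\mathrm{poly}(n)$. Choose a set $V$ from Definition 4 with $|\mathbb E f\mathbf 1_V|\ge\gamma/2$. It is convex. Put $a=\gamma/(8d^{3/2}\Lambda)$.

If $x\in V$ is at distance less than $a$ from the complement of $V$, then by convexity one of the points $x\pm\sqrt d\,a\,e_i$ lies outside $V$. For a unit vector $e$, the set $\{x\in V:x+te\notin V\}$ meets each line parallel to $e$ in an interval of length at most $t$. On such a line, $\int_{b-t}^bp=\int_{-\infty}^b(p(u)-p(u-t))\,du$. So this set has probability at most $\Lambda t$. The boundary layer of $V$ therefore has probability at most $2d^{3/2}\Lambda a=\gamma/4$.

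It now suffices to build a network $h$ with values in $[0,1]$ that equals $\mathbf 1_V$ on the support outside this layer. One of $\pm h$ then has hinge loss at most $1-\gamma/4$.

Write $\operatorname{clip}(u)=\sigma(u)-\sigma(u-1)$. For a halfspace with unit normal $w$, take $h_H(x)=\operatorname{clip}((\langle w,x\rangle-b)/a)$, which has two neurons.

For its intersection with $\{\|x\|\le t\}$, where $t\le R$, interpolate each $x_i^2$ by a piecewise linear function. One hidden layer of polynomial size then computes $q$ with $\|x\|^2\le q(x)\le\|x\|^2+a^2/2$ on the support. The required 3-layer network is
$$h(x)=\operatorname{clip}\Big(\frac2{a^2}\big[t^2-q(x)-R^2(1-h_H(x))\big]\Big).\qquad∎$$

## Appendix D. Proof of Theorem 3

Here $\lesssim$ hides a fixed power of $dRK$. The feature $\Phi=(g,\nabla_\theta g,\nabla_\theta^2g)$ at $\theta_0$ satisfies the hypotheses of Lemma 8 with $\kappa=0$ and a constant polynomial in $K$. Indeed, (a) follows from the chain rule, and (b) follows from the moment bound on $Y$. Hence $\mathbb E\|\mathbb E_xf\Phi\|\lesssim\gamma_3^c$. For $r\le1/K$, Taylor's theorem gives
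$$\mathbb E\sup_{\mathcal B}\|\mathbb E_xf\nabla g_\theta\|\lesssim\gamma_3^c+r^2,\qquad\mathbb E\sup_{\mathcal B}|\mathbb E_xfg_\theta|\lesssim\gamma_3^c+r.$$
The hinge loss at $x$ is linear throughout $\mathcal B$ unless $|g_{\theta_0}(x)|>1/2$ or $rY\ge1/2$. This event has probability at most $\kappa_0+(2Kr)^4$. By Cauchy–Schwarz, it contributes $\lesssim\sqrt{\kappa_0}+r^2$ to the loss and to its gradient.

Thus Proposition 12, without the classification error, holds for $(\gamma_3+\kappa_0)^{c_0}\le r\le1/K$. The argument of Appendix C.3 completes the proof. ∎

## Appendix E. Proof of Theorem 5

For $u\in[1,2]$, let $\mathcal N_u=\mathcal N(0,\frac{un}dI_d)$. Fix a preactivation $z$ in the last hidden layer, which is layer $n+1$. Define
$$\phi(u)=\Pr_{x\sim\mathcal N_u}[z(\theta_0,\tilde x)>0].$$
This is a continuous curve in $L^2(\theta_0)$. We show that polynomials in $u$ approximate it poorly, while they approximate every halfspace probability very well. Polynomial inapproximability was used for depth separation by Daniely (2017).

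**Step 1: the angle recursion.** Draw $x\sim\mathcal N_u$ and $x'\sim\mathcal N_{u'}$ independently. With $h^\ell$ as in Appendix A,
$$\langle\phi(u),\phi(u')\rangle=\tfrac12-\tfrac1{2\pi}\mathbb E\,\angle(h^n(x),h^n(x')).$$
Suppose $h^\ell(x)$ and $h^\ell(x')$ have squared norms $q,q'$ and angle $\alpha$. By the arc-cosine formula (Cho and Saul, 2009), the conditional means of the next squared norms and inner product are
$$q+1,\qquad q'+1,\qquad\sqrt{qq'}\,\mathcal K(\alpha)+1,\qquad\text{where }\ \mathcal K(\alpha)=\cos\alpha+\frac{\sin\alpha-\alpha\cos\alpha}\pi.$$
Iterate this map deterministically, starting from squared norms $un+1$ and $u'n+1$ and inner product 1. Call the resulting angles $\alpha_\ell(u,u')$.

We compare this recursion with the finite network. While $q,q'\in[n/2,4n]$, each Gram entry has conditional variance $O(n^2/m)$. The initial variances are $O(n^2/d)$. By Chebyshev's inequality, all fluctuations are at most $n^{-5}$, except with probability $O(n^{-2})$. The errors in the squared norms then sum to $O(n^{-4})$. The new inner product has derivative at most 1 in the old one, and bounded derivatives in $q,q'$, so its final error is $O(n^{-3})$. The cosine thus has error $O(n^{-4})$, and the angle has error $O(n^{-2})$. Therefore
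$$\|\phi(u)-\phi(u')\|^2=\frac{2\alpha_n(u,u')-\alpha_n(u,u)-\alpha_n(u',u')}{2\pi}+O(n^{-2}).\tag{5}$$

Let $y_\ell=1-\cos\alpha_\ell$. Define acute angles $a,a'$ by $\sin a=(un+\ell+2)^{-1/2}$ and $\sin a'=(u'n+\ell+2)^{-1/2}$. The recursion becomes
$$y_{\ell+1}=\cos a\cos a'\,(1-\mathcal K(\alpha_\ell))+1-\cos(a-a').$$
Here $|a-a'|=\Theta(|u-u'|/\sqrt n)$. Also, $\mathcal K\le1$ and $\sin\alpha-\alpha\cos\alpha\ge c\alpha^3$ on $[0,\pi]$. Hence
$$c\,\frac{(u-u')^2}n\le y_{\ell+1}\le y_\ell-c\,y_\ell^{3/2}+C\,\frac{(u-u')^2}n.$$
Whenever the last term is at most $\frac c2y_\ell^{3/2}$, the quantity $y_\ell^{-1/2}$ increases by at least $c/4$. For $u=u'$ this gives $y_n=O(n^{-2})$, the known rate for ReLU layers (Hayou, Doucet and Rousseau, 2019). In general, $y_\ell$ falls below a threshold of order $n^{-2/3}$ and afterwards exceeds it by at most $C/n$. Thus
$$\alpha_n(u,u)\le C/n,\qquad c|u-u'|/\sqrt n\le\alpha_n(u,u')\le Cn^{-1/3}.$$
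Put $u_1=1+C_1/\sqrt n$ for a large constant $C_1$. By (5),
$$\|\phi(u_1)-\phi(1)\|\ge n^{-1/2},\qquad\sup_u\|\phi(u)-\phi(1)\|\le Cn^{-1/6}.\tag{6}$$

**Step 2: the target.** Let $\zeta$ be the unit vector along $\phi(u_1)-\phi(1)$. Put $F(u)=\langle\phi(u)-\phi(1),\zeta\rangle$ and $J=\lfloor n^{1/13}\rfloor$.

Suppose a polynomial $P$ of degree at most $J$ is within $1/(4\sqrt n)$ of $F$ on $[1,2]$. By (6), $\sup|P'|\ge1/(2C_1)$ and $\sup|P|=O(n^{-1/6})$. For large $n$, this contradicts Markov's inequality for polynomials, $\sup|P'|\le2J^2\sup|P|$.

By the Hahn–Banach and Riesz theorems, there is therefore a signed measure $\nu$ on $[1,2]$ of total variation 1 that annihilates all polynomials of degree at most $J$ and has $\int F\,d\nu\ge1/(4\sqrt n)$. Let $\mu=\int\mathcal N_u\,d\nu(u)$. Since $\nu$ annihilates constants,
$$\big\|\mu(\{z>0\})\big\|_{L^2(\theta_0)}\ge\frac1{4\sqrt n}.\tag{7}$$

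For a halfspace $H$, the probability $\mathcal N_u(H)$ is the standard normal distribution function at $b/\sqrt u$, for some real $b$. On the disc $|u-\frac32|\le1$ we have $|\arg u|<\pi/4$, so this function is holomorphic there and bounded by 2, uniformly in $b$. Its Taylor polynomial of degree $J$ has error at most $2^{1-J}$ on $[1,2]$. Hence $|\mu(H)|\le2^{1-J}$.

Let $\mu'$ be the restriction of $\mu$ to $\{\|x\|^2\le3n\}$. It differs from $\mu$ by at most $e^{-cd}$ in total variation. By (7), its total variation $\|\mu'\|$ lies in $[1/(5\sqrt n),1]$. Set $\mathcal D=|\mu'|/\|\mu'\|$, and let $f$ be the sign of the density of $\mu'$. Then
$$\gamma_2\le5\sqrt n\,(2^{1-J}+e^{-cd}),\qquad\mathbb E_{\theta_0}\big(\mathbb E_xf\,\mathbf 1\{z>0\}\big)^2\ge\frac1{25n}.\tag{8}$$

On $\{\|x\|\le2\sqrt n\}$, the log-density of each $\mathcal N_u$ is $d$-Lipschitz. A spherical shell of width $t$ has $\mathcal N_u$-mass $O(\sqrt d\,t)$. So each truncated density has $\int\operatorname{osc}_t=O(dt)$ for $t\le1/d$, and $\mathcal D$ is $O(d\sqrt n)$-regular.

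Integrating over thresholds gives $|\mathbb E_xf\,\sigma(\langle w,\tilde x\rangle)|\le R\|w\|\gamma_2$. The hinge loss of any $h$ is at least $1-\mathbb E_xfh$. This proves part 1.

**Step 3: one gradient step.** Let $V=\mathbb E_xf\nabla g_{\theta_0}$. The derivative of $g$ in the bias of neuron $j$ of the last hidden layer is $W_j^k\mathbf 1\{z_j>0\}$. By (8), $\mathbb E\|V\|^2\ge2/(25n)$.

Put $Y=Z^2\Pr_x[G(x)\text{ fails}]$. Lemma 6 gives
$$\mathbb EY^2\le\kappa,\qquad\|V\|+|\mathbb E_xfg_{\theta_0}|\lesssim1+Y,\qquad\|\nabla L(\theta_0)+V\|\lesssim Y.$$
Take one step without momentum, with $\eta=n^{-C_2}$ for a large constant $C_2$. When $Y\le1$, the step has length at most some $r\lesssim\eta$. On $G(x)$, the first-order Taylor expansion of $g$ then has error $\lesssim r^2$, unless some $|z_j|\le Mr$. That event has probability $\lesssim r+\kappa$, and on it the error is $\lesssim r$. So on $\{Y\le1\}$,
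$$L(\theta_1)\le1-\mathbb E_xfg_{\theta_0}-\eta\|V\|^2+\mathcal E,\qquad\mathbb E|\mathcal E|\lesssim\eta^2+\kappa.$$
The term $\mathbb E_xfg_{\theta_0}$ has mean zero, by symmetry of the output layer. The event $Y>1$ changes the expectations below by $\lesssim\kappa$. For $C_2$ large enough and all large $n$,
$$\mathbb E\min\{L(\theta_1),2\}\le1-\frac{2\eta}{25n}+n^C(\eta^2+\kappa)\le1-\frac\eta{25n}.$$
By Markov's inequality, $L(\theta_1)\le1-\eta/(50n)$ with probability at least $\eta/(50n)$. This proves part 2. ∎
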